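# NEARLY NOMINAL COVERAGE OF WIDENED JACKKNIFE INTERVALS FOR ARBITRARY STATISTICS OF INDEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* delete-d jackknife; jackknife histogram; percentile interval; distribution-free inference; Gaussian isoperimetry.

## ABSTRACT

Consider the percentile interval of the delete-$d$ jackknife, with $d$ a fixed fraction of $n$, and widen it by allowing any $K$ observations to be set aside first. Given a nominal level and $\varepsilon>0$, we prove that a single $K$ makes this interval cover a nonrandom center with probability at least the nominal level minus $\varepsilon$. This holds for every statistic of independent observations and every sample size with $d\ge K$. The center depends on the statistic, the sample size and the population. Under sign symmetry the true parameter is covered. For i.i.d. data and any asymptotically linear estimator, the widened interval is asymptotically the usual normal interval. The $K$ given by the proof is very large. For a second way of widening, the loss of coverage is $O(K^{-1/8})$.

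## 1. INTRODUCTION

Let $X=(X_1,\dots,X_n)$ be a vector of independent observations and $\hat\theta$ a real statistic. For $s\subset\{1,\dots,n\}$, write $\hat\theta_s$ for the statistic computed from $(X_i)_{i\in s}$. We fix $0<\lambda<1$ and always take

$$d=\lfloor\lambda n\rfloor+1,\qquad r=n-d\ge1,\qquad \kappa=[(1-\lambda)/\lambda]^{1/2}.\tag{1.1}$$

The delete-$d$ jackknife draws $s$ uniformly from the subsets of size $r$. Probability under this draw, with the data fixed, is denoted by $P_*$. The standard normal distribution function is $\Phi$.

Suppose for the moment that the $X_i$ are i.i.d. and that

$$\hat\theta=\theta+\frac1n\sum_{i=1}^n\phi(X_i)+R_n,\qquad R_n=o_p(n^{-1/2}),\tag{1.2}$$

where $E\phi(X_1)=0$ and $0<\sigma^2=E\phi^2(X_1)<\infty$. Shao (1987, Theorem 2) proved that

$$\sup_t\big|P_*\{(nr/d)^{1/2}(\hat\theta_s-\hat\theta)\le t\}-\Phi(t/\sigma)\big|\to_p0;\tag{1.3}$$

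see also Wu (1990). He used (1.3) to free the jackknife variance estimator of a sample quantile from the moment assumption of Shao and Wu (1989). By (1.3), the $\Phi(-\kappa z)$ and $\Phi(\kappa z)$ quantiles of $\hat\theta_s$ under $P_*$ form an interval of limiting level $1-2\Phi(-z)$. For $\lambda=1/2$ this is the ordinary percentile interval.

The remaining assumption, (1.2), is false or hard to verify for many statistics. One would like to know whether the jackknife histogram measures sampling variability at the nominal level without any such assumption. The sample maximum shows two obstacles.

First, the percentile interval can be too short to cover any constant at its nominal level. For continuous i.i.d. data, $\lambda=1/2$ and large $n$, the 95% interval is $[X_{(n-5)},X_{(n)}]$. It covers a constant when between one and five observations exceed that constant. By Poisson approximation, this has probability at most $0.877+o(1)$.

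Second, the target cannot be the mean or the median of $\hat\theta$. If the $X_i$ are Bernoulli$(1/n)$, every subsample maximum is zero with probability about $e^{-1}$, although $\hat\theta$ has median one and mean about $1-e^{-1}$. This is the phenomenon of Bahadur and Savage (1956).

We prove that, once these two points are allowed for, no condition on the statistic is needed. Widen the interval over all ways of setting aside $K$ observations. For a $K$ that does not depend on $n$, the statistic or the distributions, the interval covers a nonrandom center at nearly the nominal level (Theorem 1). Intervals from independent replications overlap nearly as often as normal theory predicts, and under sign symmetry the true parameter is covered. Under (1.2) the widening is asymptotically negligible (Theorem 2). Our value of $K$ is far too large for numerical use. A second widening has a polynomial error bound (Theorem 3).

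Earlier guarantees are of a different kind. The inequality of Efron and Stein (1981) holds for general statistics, but concerns only the expectation of a variance estimator. Hartigan (1969) obtained exact subsample intervals for special location estimators under symmetry. Subsampling theory assumes $r/n\to0$, together with a limit law or a uniform substitute for one (Politis and Romano, 1994; Romano and Shaikh, 2012). The intervals of Kuchibhotla, Balakrishnan and Wasserman (2021) use disjoint batches and a bound on the median bias, and in regular cases they are longer on average than the normal interval. Maurer and Pontil (2018) and Austern and Syrgkanis (2020) treat general statistics under stability conditions. We know of no earlier result that gives the normal error probabilities for all statistics while retaining a fixed fraction of the sample. Here that fraction may be arbitrarily close to one.

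Section 2 states the results and derives Theorems 1 and 3 from an inequality of isoperimetric type (Theorem 4). Theorems 2 and 4 are proved in Section 3.

## 2. THE MAIN RESULTS

The $X_i$ take values in Polish spaces and need not be identically distributed. A *statistic* is any family of real Borel functions $\hat\theta_s$, where $\hat\theta_s$ depends only on the observations in $s$. We write $I(\cdot)$ for an indicator.

For $D\subset\{1,\dots,n\}$ with $|D|\le d$, let $P_*^D$ and $E_*^D$ refer to a uniform draw of $s$ from the subsets of size $r$ that are disjoint from $D$. Put

$$J_D(t)=P_*^D(\hat\theta_s\le t),\qquad J_D^{-1}(u)=\inf\{t:J_D(t)\ge u\}.$$

Thus $J_D$ is the jackknife histogram after the observations in $D$ are set aside. Conditioning of this kind is used in the jackknife-after-bootstrap of Efron (1992). For an integer $0\le K\le d$ and $z\ge0$, define

$$L(z)=\min_{|D|\le K}J_D^{-1}(\Phi(-\kappa z)),\qquad U(z)=\max_{|D|\le K}J_D^{-1}(\Phi(\kappa z)).\tag{2.1}$$

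The interval $[L(z),U(z)]$ has nominal level $1-2\Phi(-z)$. For $h\ge0$ and $0\le u\le1$, let

$$\Psi_h(u)=\Phi(\Phi^{-1}(u)+h).$$

**Theorem 1:** Assume (1.1), and let $z_0>0$ and $\varepsilon>0$. There is an integer $K_0=K_0(\lambda,z_0,\varepsilon)$ with the following property. If $K_0\le K\le d$, then for any independent observations, any statistic, all real $t$ and all $z,z'\in[0,z_0]$,

$$P\{L(z')\le t\}\ \ge\ \Psi_{z+z'}\big(P\{U(z)\le t\}\big)-\varepsilon.\tag{2.2}$$

Consequently:

(i) There is a nonrandom $\mu$ such that, for all $z\in[0,z_0]$,

$$P\{U(z)<\mu\}\le\Phi(-z),\qquad P\{L(z)>\mu\}\le\Phi(-z)+\varepsilon.$$

(ii) For $z\in[0,z_0]$, the intervals $[L(z),U(z)]$ computed from $X$ and from an independent copy of $X$ are disjoint with probability at most $2\Phi(-\sqrt2\,z)+2\varepsilon$.

(iii) Suppose that, for a constant $\theta$, the families $(\hat\theta_s-\theta)_s$ and $(\theta-\hat\theta_s)_s$ have the same joint distribution. Then for $0<z\le z_0$, each of $P\{U(z)<\theta\}$ and $P\{L(z)>\theta\}$ is at most $\Phi(-z)+\varepsilon$.

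In particular, if $K=K_n\le d$ tends to infinity, however slowly, the error tends to zero uniformly over all statistics and all distributions.

The center $\mu$ may depend on $n$, $K$, $z_0$, the statistic and the distributions. Like a standard error, (i) describes variability and says nothing about bias. Statement (ii) involves no center. The overlap of independent intervals was proposed as a criterion of reproducibility by Huggins and Miller (2023).

The hypothesis of (iii) holds in linear regression with independent symmetric errors, for any coordinate of an estimator that is regression equivariant and odd in the responses. The errors may be heteroscedastic, and the design and dimension are arbitrary as long as the subsample estimators are defined.

The next result shows that the widening costs nothing in regular problems. It also shows that the normal probabilities in Theorem 1 cannot be improved.

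**Theorem 2:** Assume (1.1), and let the observations be i.i.d. with $\hat\theta$ satisfying (1.2). For every fixed $K$ and $z\ge0$,

$$L(z)=\hat\theta-z\sigma n^{-1/2}+o_p(n^{-1/2}),\qquad U(z)=\hat\theta+z\sigma n^{-1/2}+o_p(n^{-1/2}).\tag{2.3}$$

The $K_0$ obtained below is a tower of exponentials of height of order $\varepsilon^{-4}$. Much smaller values can suffice: in the first example of Section 1, $K=3$ already raises the best limiting coverage to $0.96$. We do not know whether a finite $K$ can give $\varepsilon=0$.

A polynomial bound is available if the observations are set aside separately in each subsample. Suppose the statistic is defined for subsets of sizes $r-K,\dots,r$, and put

$$\hat\theta_s^-=\min_{|D|\le K}\hat\theta_{s\setminus D},\qquad \hat\theta_s^+=\max_{|D|\le K}\hat\theta_{s\setminus D}.$$

These are the worst-case deletions studied by Broderick, Giordano and Meager (2020).

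**Theorem 3:** Assume (1.1), and let $z_0>0$ and $1\le K<r$. Redefine $L(z)$ as the $\Phi(-\kappa z)$ quantile of $\hat\theta_s^-$ and $U(z)$ as the $\Phi(\kappa z)$ quantile of $\hat\theta_s^+$, both under $P_*$. Then (2.2) and (i)–(iii) hold for any independent observations and any statistic, with $\varepsilon=CK^{-1/8}$. The constant $C$ depends only on $\lambda$ and $z_0$.

For i.i.d. data satisfying (1.2), these limits also obey (2.3) provided that $\hat\theta_s^+-\hat\theta_s^-=o_p(n^{-1/2})$ for $s=\{1,\dots,r\}$. This follows from (1.3) and Markov's inequality. For a sample quantile at which the population distribution function has a positive derivative, the condition holds whenever $K=o(n^{1/2})$, by the representation of Ghosh (1971).

Theorems 1 and 3 rest on the following inequality. Let $g_s$ be a statistic with values in $[0,1]$, and for $0\le k\le d$ put

$$Q_k(x)=\max_{|D|\le k}E_*^D\,g_s(x).$$

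**Theorem 4:** Assume (1.1), and let $H\ge1$ and $\eta\ge1/n$. Let $f$ be a Borel function of $x=(x_1,\dots,x_n)$, with values in $[0,1]$, that changes by at most $\eta$ when one coordinate is changed. For $|a|\le H$ put

$$\gamma=E\big[f(X)\,I(Q_k(X)<\Phi(a))\big].$$

Then, for independent observations and $0\le h\le H$,

$$P\{Q_k(X)\ge\Phi(a-\kappa h)\}\ \ge\ \Psi_h(Ef(X))-C^{k+1}\eta^{1/8}-C\gamma^{1/4},\tag{2.4}$$

where $C\ge1$ depends only on $\lambda$ and $H$.

In Gaussian space, the counterpart of (2.4) follows from the isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) and a gradient bound of Bakry and Ledoux (1996). Transfers of Gaussian inequalities to other product spaces, as in Mossel, O'Donnell and Oleszkiewicz (2010), assume that the function under study has small influences. The inequalities of Talagrand (1995) and Mossel, Oleszkiewicz and Sen (2013) hold for all product measures, but do not give the normal probabilities. Theorem 4 assumes nothing about $g$. Small differences are required only of the auxiliary function $f$, which we are free to construct.

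**Proof of Theorem 1:** Let $C$ be the constant of Theorem 4 for $H=1+(2+\kappa)z_0$. Choose an integer $m\ge(2C/\varepsilon)^4$ and integers $0=k_0<k_1<\dots<k_m$ with

$$k_{j+1}\ge(2C^{k_j+1}/\varepsilon)^8.$$

Set $K_0=k_m$.

Fix $t,z,z'$ and take $g_s=I(\hat\theta_s\le t)$. By (2.1),

$$\{U(z)\le t\}=\Big\{\min_{|D|\le K}J_D(t)\ge\Phi(\kappa z)\Big\},\qquad \{L(z')\le t\}=\{Q_K\ge\Phi(-\kappa z')\}.$$

We may assume that the first event has positive probability. Let $A$ be a $\sigma$-compact subset of it with the same probability. Let $\Delta(x)$ be the least number of coordinates of $x$ that must be changed to reach $A$. Projections of $A$ are $\sigma$-compact, so $\Delta$ is Borel.

If $\Delta(x)\le k\le K$, then $x$ agrees with a point of $A$ outside some $D$ with $|D|\le k$. Since $J_D$ does not involve the coordinates in $D$,

$$\Delta(x)\le k\quad\text{implies}\quad Q_k(x)\ge\Phi(\kappa z).\tag{2.5}$$

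The events $\{k_j<\Delta(X)\le k_{j+1}\}$, $0\le j<m$, are disjoint, so one of them has probability at most $1/m$. For this $j$, apply Theorem 4 with

$$k=k_j,\qquad f=(1-\Delta/k_{j+1})_+,\qquad \eta=1/k_{j+1},\qquad a=\kappa z,\qquad h=z+z'.$$

Here $\eta\ge1/n$ and $Ef(X)\ge P(X\in A)$, while (2.5) gives $\gamma\le1/m$. Each error term in (2.4) is at most $\varepsilon/2$. Since $Q_k\le Q_K$, (2.2) follows.

For (i), let

$$\mu=\inf\big\{t:\ P\{U(z)\le t\}\ge\Phi(-z)\text{ for some }z\in[0,z_0]\big\}.$$

This is finite, because $U(z)\ge U(0)$ and $\Phi(-z)\ge\Phi(-z_0)>0$. Letting $t\uparrow\mu$ gives the first inequality in (i). For $t>\mu$, (2.2) gives $P\{L(z')\le t\}\ge\Phi(z')-\varepsilon$ for every $z'\in[0,z_0]$. Letting $t\downarrow\mu$ gives the second.

For (ii), let $\tilde U$ be an independent copy of $U(z)$, with distribution function $G$. The variable $G(\tilde U)$ is stochastically at least as large as a uniform variable. Hence, with $N$ standard normal, (2.2) gives

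$$P\{L(z)>\tilde U\}\le1-E\Psi_{2z}(G(\tilde U))+\varepsilon\le E\Phi(-N-2z)+\varepsilon=\Phi(-\sqrt2\,z)+\varepsilon.$$

The same bound holds with the two samples interchanged.

For (iii), reflection about $\theta$ interchanges the two limits, apart from the convention for quantiles at a jump. Thus for $0\le z'<z$,

$$P\{L(z)>\theta\}\le P\{U(z)<\theta\}\le P\{L(z')>\theta\}.\tag{2.6}$$

If $P\{L(z)>\theta\}\ge\Phi(-z)$, then $P\{U(z)\le\theta\}\ge\Phi(-z)$, and (2.2) gives $P\{L(z)\le\theta\}\ge\Phi(z)-\varepsilon$. So in all cases $P\{L(z)>\theta\}\le\Phi(-z)+\varepsilon$. Letting $z'\uparrow z$ in (2.6) gives the bound for $U(z)$. $\square$

**Proof of Theorem 3:** Define $A$ and $\Delta$ as above from the new event $\{U(z)\le t\}$, and take $g_s=I(\hat\theta_s^-\le t)$. If $x$ agrees with $x'\in A$ outside $D$, where $|D|\le K$, then for every $s$

$$\hat\theta_s^-(x)\le\hat\theta_{s\setminus D}(x)=\hat\theta_{s\setminus D}(x')\le\hat\theta_s^+(x').$$

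Hence $Q_0(x)\ge\Phi(\kappa z)$ whenever $\Delta(x)\le K$. Apply Theorem 4 with $k=0$, $f=(1-\Delta/K)_+$, $\eta=1/K$, $a=\kappa z$ and $h=z+z'$. Now $\gamma=0$, and (2.4) gives (2.2) with $\varepsilon=CK^{-1/8}$. Statements (i)–(iii) follow as before. $\square$

## 3. SOME TECHNICAL PROOFS

**Proof of Theorem 2:** Let $R_s$ be the remainder in (1.2) for the subsample $s$. Given $D$ with $|D|\le K$, draw $s$ under $P_*$. Replace the members of $s\cap D$ by indices drawn without replacement from outside $s\cup D$. By symmetry the resulting set $s'$ has distribution $P_*^D$, and

$$|\hat\theta_{s'}-\hat\theta_s|\le2Kr^{-1}\max_i|\phi(X_i)|+|R_s|+|R_{s'}|.$$

The first term is $o_p(n^{-1/2})$, since $E\phi^2(X_1)<\infty$. For $c>0$,

$$E\,P_*(n^{1/2}|R_s|>c)=P(n^{1/2}|R_r|>c)\to0.$$

Also $P_*^D\le[n/(d-K)]^KP_*$, and this factor is bounded for large $n$. Therefore (1.3) holds with $P_*^D$ in place of $P_*$, uniformly in $|D|\le K$. It follows that, for $0<u<1$,

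$$\max_{|D|\le K}\big|(nr/d)^{1/2}(J_D^{-1}(u)-\hat\theta)-\sigma\Phi^{-1}(u)\big|\to_p0.$$

Take $u=\Phi(\pm\kappa z)$ and use $r/d\to\kappa^2$. $\square$

To prove Theorem 4, we move the sample toward the region where $f$ is large by slightly changing the probabilities with which the observations are retained. Lemma 1 does this at exactly the Gaussian cost. Lemma 2 shows that the extra randomness is negligible, simultaneously for all $D$. Lemma 3 bounds the effect of the changed probabilities on the histogram.

From now on $C$ denotes constants that depend only on $\lambda$ and $H$, and the same is true of $O(\cdot)$ terms. We assume that $\eta$ is smaller than a suitable constant of this kind, and put

$$\tau=2H\eta^{3/4}.$$

Let $F_i$ be the distribution of $X_i$, and let $E_i$ denote conditional expectation given $X_1,\dots,X_i$. For $\pi\in[0,1]^n$, a *$\pi$-set* is a random subset of $\{1,\dots,n\}$ that contains each $i$ independently with probability $\pi_i$. A scalar $\pi$ stands for a constant vector.

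Since $\int_0^1\Psi_h'(u)^2du=e^{h^2}$, the Cauchy–Schwarz inequality gives

$$|\Psi_h(u)-\Psi_h(u')|\le e^{h^2/2}|u-u'|^{1/2}.\tag{3.1}$$

The first lemma adapts the martingale calculation behind Eldan's (2015) treatment of Gaussian noise stability. Modifying coordinates one at a time to reach a set is also the method of Marton (1996) and of Etesami, Mahloujifar and Mahmoody (2020).

**Lemma 1:** Let $f$ be as in Theorem 4 and $0\le h\le H$. There are variables $w_i=w_i(X_1,\dots,X_i)$ with

$$E_{i-1}w_i=0,\qquad |w_i|\le\tau,\qquad \sum_iE_{i-1}w_i^2\le h^2,\tag{3.2}$$

for which the following holds. If

$$q_i=(1-\tau)(1+w_i),\qquad \nu_i=q_i\delta_{X_i}+(1-q_i)F_i,\qquad M=\int f\,d(\nu_1\times\dots\times\nu_n),$$

then $E\Psi_h(M)\ge\Psi_h(Ef(X))-C\eta^{1/8}$.

**Proof:** Put $\beta=\eta^{1/4}$, $\tilde f=\beta+(1-2\beta)f$ and $\iota(u)=\Phi'(\Phi^{-1}(u))$. By concavity, $\iota\ge\beta/2$ on $[\beta,1-\beta]$. We construct the $w_i$ recursively, together with

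$$M_i=\int\tilde f\,d(\nu_1\times\dots\times\nu_i\times F_{i+1}\times\dots\times F_n)\in[\beta,1-\beta]$$

and variables $h=h_0\ge h_1\ge\dots\ge0$. At step $i$, let

$$\xi_i=(1-\tau)\int\tilde f\,d\big(\nu_1\times\dots\times\nu_{i-1}\times(\delta_{X_i}-F_i)\times F_{i+1}\times\dots\times F_n\big).$$

Then $E_{i-1}\xi_i=0$ and $|\xi_i|\le\eta$. With $v_i=E_{i-1}\xi_i^2$ and $\iota_i=\iota(M_{i-1})$, define

$$w_i=h_{i-1}\xi_i/\iota_i,\qquad h_i=h_{i-1}(1-v_i/\iota_i^2)^{1/2}.$$

This is legitimate because $v_i/\iota_i^2\le4\eta^{3/2}\le1/2$. We have $|w_i|\le2H\eta/\beta=\tau$, so $\nu_i$ is a probability measure. Also $E_{i-1}w_i^2=h_{i-1}^2-h_i^2$, which gives (3.2).

Since $\nu_i-F_i=q_i(\delta_{X_i}-F_i)$, we have $M_i-M_{i-1}=(1+w_i)\xi_i$. Hence

$$\begin{aligned}E_{i-1}(M_i-M_{i-1})&=h_{i-1}v_i/\iota_i,\\ E_{i-1}(M_i-M_{i-1})^2&=v_i\,[1+O(\eta/\beta)],\\ h_i-h_{i-1}&=-h_{i-1}v_i/(2\iota_i^2)+O(v_i\eta^2/\beta^4).\end{aligned}\tag{3.3}$$

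Let $B(u,b)=\Psi_b(u)$ and $y=\Phi^{-1}(u)$. Its partial derivatives are

$$B_b=\Phi'(y+b),\quad B_u=\frac{B_b}{\iota},\quad B_{uu}=-\frac{bB_b}{\iota^2},\quad B_{uuu}=\frac{b(b-y)B_b}{\iota^3},\quad B_{ub}=\frac{B_{bb}}{\iota}.$$

On $[\beta,1-\beta]\times[0,H]$ we therefore have $|B_{bb}|\le C$, $|B_{ub}|\le C/\beta$, $|B_{uu}|\le C/\beta^2$ and $|B_{uuu}|\le C/\beta^3$.

Expand $B$ at $(M_{i-1},h_{i-1})$, to second order in $u$ and first order in $b$. By (3.3) and $|M_i-M_{i-1}|\le2\eta$,

$$E_{i-1}B(M_i,h_i)-B(M_{i-1},h_{i-1})=\frac{h_{i-1}v_iB_b}{\iota_i^2}\Big(1-\frac12-\frac12\Big)+O\Big(\frac{v_i\eta}{\beta^3}\Big)=O(v_i\eta^{1/4}).$$

By (3.3) again, $E_{i-1}M_i^2-M_{i-1}^2\ge v_i/2$, so $\sum_iEv_i\le2$. Summing over $i$,

$$E\Psi_h(M_n)\ge EB(M_n,h_n)\ge\Psi_h(M_0)-C\eta^{1/4}.$$

Finally $|M_n-M|\le\beta$ and $|M_0-Ef(X)|\le\beta$, so (3.1) gives the assertion. $\square$

**Lemma 2:** Let $0<p\le1-\lambda/4$, and let $q\in[1-2\tau,1]^n$ be nonrandom. Let $T$ be a $q$-set and $S$ an independent $p$-set. For a function $G$ on subsets with values in $[0,1]$, put

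$$V_D=E\big[G((T\cap S)\setminus D)\mid T\big].$$

Then $E\max_{|D|\le k}(V_D-EV_D)^2\le C^{k+1}\tau$.

**Proof:** The set $T\cap S$ is a $\pi$-set with $\pi_i=pq_i$. Put

$$\chi_i(A)=\frac{I(i\in A)-\pi_i}{[\pi_i(1-\pi_i)]^{1/2}}.$$

The products of distinct $\chi_i$ form an orthonormal basis under the distribution of a $\pi$-set. Hence $G=\Pi(\chi_1,\dots,\chi_n)$ for a polynomial

$$\Pi(y)=\sum_Jc_J\prod_{i\in J}y_i,\qquad \sum_Jc_J^2\le1.$$

The variables $\psi_i=E[\chi_i(T\cap S)\mid T]$ are independent and centered, with variances

$$t_i=\frac{p(1-q_i)}{1-\pi_i}\le t:=\frac{8\tau}{\lambda}\le\frac12.$$

When $i\notin A$ we have $\chi_i(A)=-a_i$, where $a_i^2=\pi_i/(1-\pi_i)\le4/\lambda$. By multilinearity, $V_D$ is the value of $\Pi$ at the point with coordinates $-a_i$ for $i\in D$ and $\psi_i$ for $i\notin D$. Taylor's formula at $\psi$ gives

$$V_D=\sum_{A\subset D}W_A,\qquad W_A=\prod_{i\in A}(-a_i-\psi_i)\cdot\sum_{J\supset A}c_J\prod_{i\in J\setminus A}\psi_i.$$

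The variables $W_A$ do not depend on $D$. Therefore

$$E\max_{|D|\le k}(V_D-EV_D)^2\le2^k\sum_{|A|\le k}\operatorname{Var}W_A.\tag{3.4}$$

The two factors of $W_A$ are independent. With $b=1+4/\lambda$ and $|A|\le k$,

$$\begin{aligned}\operatorname{Var}W_A&=\prod_{i\in A}(a_i^2+t_i)\sum_{J\supset A}c_J^2\prod_{i\in J\setminus A}t_i-c_A^2\prod_{i\in A}a_i^2\\ &\le kb^kt\,c_A^2+b^k\sum_{J\supsetneq A}c_J^2\,t^{|J|-|A|}.\end{aligned}$$

For a fixed $J$, since $t\le1/2$,

$$\sum_{A\subsetneq J,\ |A|\le k}t^{|J|-|A|}\le2^{|J|}\,t^{\max(1,|J|-k)}\le2^{k+1}t.$$

The sum in (3.4) is thus at most $(k+2^{k+1})b^kt$, and the bound follows. $\square$

The third lemma is the familiar normal approximation to the power of a Neyman–Pearson test; compare Dong, Roth and Su (2022).

**Lemma 3:** Let $1-\lambda\le\rho\le1-\lambda/2$ and $|b|\le(1+\kappa)H$. Let $w$ be a nonrandom vector with $|w_i|\le\tau$ and Euclidean norm $\|w\|\le H+1$. Let $S$ be a $\rho$-set and $S'$ a $\pi$-set, where $\pi_i=\rho(1+w_i)$. If $0\le G\le1$ and $EG(S)\le\Phi(b)$, then

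$$EG(S')\le\Phi(b+v)+C\tau,\qquad v=[\rho/(1-\rho)]^{1/2}\|w\|.$$

**Proof:** We may assume $v>0$. The likelihood ratio of $S'$ to $S$, evaluated at $S$, is

$$\ell=\prod_i(1+\zeta_i),\qquad \zeta_i=\frac{w_i[I(i\in S)-\rho]}{1-\rho}.$$

The $\zeta_i$ are independent and centered, with $|\zeta_i|\le C\tau$ and $\sum_iE\zeta_i^2=v^2\le C$. Expanding the logarithm and using $\operatorname{Var}(\sum_i\zeta_i^2)\le C\tau^2$, we get

$$E\Big|\log\ell-\sum_i\zeta_i+\frac{v^2}2\Big|\le C\tau.$$

For independent centered summands with total variance $v^2$, the expectations of a 1-Lipschitz function at $\sum_i\zeta_i$ and at $vN$, with $N$ standard normal, differ by at most $3v^{-2}\sum_iE|\zeta_i|^3$ (Chen, Goldstein and Shao, 2011, Theorem 3.1). Here this bound is $O(\tau)$.

Put $c=\exp(-vb-v^2/2)\le C$. The function $y\mapsto\min(e^y,c)$ is $c$-Lipschitz, so

$$\begin{aligned}E(\ell-c)_+=1-E\min(\ell,c)&\le1-E\min(e^{vN-v^2/2},c)+C\tau\\ &=\Phi(b+v)-c\,\Phi(b)+C\tau.\end{aligned}$$

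The assertion follows from $EG(S')=E[\ell\,G(S)]\le c\,EG(S)+E(\ell-c)_+$. $\square$

**Proof of Theorem 4:** We may assume that $\eta$ is small and $k\le\log n$, since otherwise the right side of (2.4) is negative for a suitable $C$. As $\eta\ge1/n$, the sample size is then large.

Put $\omega=\eta^{1/8}$ and $h'=h-C_1\omega$, where $C_1=C_1(\lambda,H)$ is chosen below. If $h'\le0$, then (2.4) follows from

$$P\{Q_k(X)\ge\Phi(a)\}\ge Ef(X)-\gamma\ge\Psi_h(Ef(X))-h-\gamma.$$

So let $h'>0$.

*Step 1: passage to independent deletions.* Put $\rho=1-\lambda+n^{-1/4}$ and $p=\rho/(1-\tau)$. These values satisfy the conditions of Lemmas 2 and 3. For a subset $A$, let $G(x,A)$ be the average of $g_s(x)$ over the subsets $s\subset A$ of size $r$, and let $G(x,A)=0$ if $|A|<r$. Define

$$u_D(x,\pi)=E\,G(x,S\setminus D),\qquad S\text{ a }\pi\text{-set}.$$

By symmetry, $u_D(x,\rho)=E_*^Dg_s(x)\cdot P(|S\setminus D|\ge r)$. For $|D|\le k$, Chebyshev's inequality shows that the last probability is $1-O(n^{-1/2})$. Hence

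$$E_*^Dg_s(x)-\omega\le u_D(x,\rho)\le E_*^Dg_s(x).\tag{3.5}$$

*Step 2: the modified sample.* Take $w_i$, $q_i$ and $M$ from Lemma 1, applied with $h'$, and put $\pi_i=pq_i=\rho(1+w_i)$. Let $\tilde X$ be a copy of $X$ and let $Y_1,\dots,Y_n$ be uniform on $[0,1]$, all mutually independent and independent of $X$. Define

$$T=\{i:Y_i\le q_i\},\qquad X_i'=\begin{cases}X_i,&i\in T,\\ \tilde X_i,&i\notin T.\end{cases}$$

Given $X$, the set $T$ is a $q$-set, and $E[f(X')\mid X]=M$.

Let $E^0$ denote expectation under the distribution in which $X'$ is a copy of $X$ and $T$ is an independent $(1-\tau)$-set. We claim that for every measurable $\psi$ with values in $[0,1]$,

$$E\psi(X',T)\le C\,[E^0\psi(X',T)]^{1/2}.\tag{3.6}$$

To see this, condition on $(X_j,\tilde X_j,Y_j)_{j<i}$. By (3.2), the pair $(X_i',I(i\in T))$ has conditional distribution $(1-\tau)(1+w_i)\,dF_i$ on $\{i\in T\}$ and $\tau\,dF_i$ on $\{i\notin T\}$. With $\Lambda=\prod_{i\in T}(1+w_i)$, successive conditioning gives

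$$E[\Lambda^{-1}\psi(X',T)]=E^0\psi(X',T).$$

The $i$th factor of $\Lambda$ has conditional mean $1+(1-\tau)E_{i-1}w_i^2\le\exp(E_{i-1}w_i^2)$. Thus $E[\Lambda\exp(-\sum_iE_{i-1}w_i^2)]\le1$, and (3.2) gives $E\Lambda\le e^{H^2}$. Now (3.6) follows from the Cauchy–Schwarz inequality.

*Step 3: three rare events.* Let $V_D$ be the average of $G(X,(T\cap S)\setminus D)$ over an independent $p$-set $S$. Only observations in $T$ are involved, so $V_D$ is unchanged if $X$ is replaced by $X'$. Define

$$\begin{aligned}\Omega_1&=\Big\{\max_{|D|\le k}|V_D-u_D(X,\pi)|>\omega\Big\},\\ \Omega_2&=\Big\{\max_{|D|\le k}|V_D-u_D(X',\rho)|>\omega\Big\},\\ \Omega_3&=\{\|w\|>h'+\omega\}.\end{aligned}$$

Given $X$, the mean of $V_D$ is $u_D(X,\pi)$. Lemma 2 therefore gives

$$P(\Omega_1)\le C^{k+1}\tau/\omega^2\le C^{k+1}\eta^{1/2}.$$

The event $\Omega_2$ depends only on $(X',T)$. Under $E^0$ and given $X'$, the mean of $V_D$ is $u_D(X',\rho)$. So the same bound holds for $\Omega_2$ under $E^0$, and (3.6) gives $P(\Omega_2)\le C^{k+1}\eta^{1/4}$.

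On $\Omega_3$ the martingale sum $\sum_i(w_i^2-E_{i-1}w_i^2)$ exceeds $2h'\omega$. Its variance is at most $\tau^2h'^2$, so $P(\Omega_3)\le\tau^2/(4\omega^2)$. Altogether,

$$P(\Omega_1\cup\Omega_2\cup\Omega_3)\le C^{k+1}\eta^{1/4}.\tag{3.7}$$

*Step 4: conclusion.* Let $\Gamma=\{Q_k(X)<\Phi(a-\kappa h)\}$. Suppose that $\Gamma$ occurs and no $\Omega_j$ does. By (3.5), $u_D(X,\rho)\le\Phi(a-\kappa h)$ for every $|D|\le k$. Also $[\rho/(1-\rho)]^{1/2}\le\kappa+C\omega$. Hence (3.5) and Lemma 3, applied with $X$ fixed, give

$$\begin{aligned}E_*^Dg_s(X')&\le u_D(X,\pi)+3\omega\\ &\le\Phi\big(a-\kappa h+(\kappa+C\omega)(h'+\omega)\big)+C\tau+3\omega\\ &\le\Phi(a-\kappa C_1\omega)+C_2\omega,\end{aligned}$$

where $C_2$ does not depend on $C_1$. Choose $C_1$ so that $\kappa C_1\Phi'(H+1)>C_2$. Since $\eta$ is small, $\kappa C_1\omega\le1$, and the last line is less than $\Phi(a)$. Thus $Q_k(X')<\Phi(a)$.

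The event $\Gamma$ depends only on $X$. From (3.6) and (3.7),

$$\begin{aligned}E[M\,I(\Gamma)]=E[f(X')I(\Gamma)]&\le E\big[f(X')I(Q_k(X')<\Phi(a))\big]+C^{k+1}\eta^{1/4}\\ &\le C\gamma^{1/2}+C^{k+1}\eta^{1/4}.\end{aligned}$$

By (3.1), $\Psi_{h'}(M)\le CM^{1/2}$. Therefore

$$E\Psi_{h'}(M)\le P(\Gamma^c)+C\big(E[M\,I(\Gamma)]\big)^{1/2}\le P(\Gamma^c)+C\gamma^{1/4}+C^{k+1}\eta^{1/8}.$$

On the other hand, Lemma 1 gives

$$E\Psi_{h'}(M)\ge\Psi_{h'}(Ef(X))-C\omega\ge\Psi_h(Ef(X))-(C+C_1)\omega.$$

The last two displays prove (2.4). $\square$
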